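# Unsupervised Multi-Class Domain Adaptation: Optimal Sample Sizes, and Bounds from Fewer Target Samples than Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a data-dependent bound for unsupervised domain adaptation with $K$ classes requires. The bound of Zhang, Deng, Tang, Zhang and Jia is based on the Multi-Class Scoring Disagreement (MCSD) divergence. It reaches accuracy $\varepsilon$ with order $K^4D/\varepsilon^2$ source samples and $K^2D/\varepsilon^2$ target samples, where $D$ is the capacity of a single score. We first prove a bound that has the same hypotheses and is never larger. For classifiers trained on the source sample, we then show that the optimal sample sizes are $\Theta(K^2D/\varepsilon^2)$ and $\Theta(KD/\varepsilon^2)$. Uniformity over all classifiers costs at most logarithmic factors on the target side. Finally, when the classes draw their scores from a common family, we show that the target sample can be *smaller than the number of classes*. At fixed accuracy its optimal size is $DK^{1-\Theta(1/D)}$, although the usual empirical divergences can be vacuous with $o(K)$ target samples.

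## 1 Introduction

A classifier is often trained on one distribution and used on another. In unsupervised domain adaptation (UDA), the learner has labeled examples from a source distribution and unlabeled examples from a target distribution. Classical theories [2], [3] bound the target error by the source error, a divergence between the domains, and the best joint error $\lambda$. The divergence can be estimated without target labels, and the usefulness of such a bound depends on how many samples this takes.

For $K$ classes, Zhang *et al.* [1] introduce the MCSD divergence, which compares two scoring functions on all classes. Their data-dependent bound [1, Theorem 2] multiplies the source and target Rademacher complexities by factors of order $K^2$ and $K$. Improving these remainders is not enough. Even for identical domains, the empirical MCSD divergence can itself be of order $K/\sqrt{n_t}$, where $n_t$ is the target sample size.

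We therefore consider *any* statistic that can replace the divergence in the bound and exceeds the population MCSD divergence by at most $\varepsilon$. We call such a statistic a certificate, and determine the sample sizes at which one exists. Table 1 summarizes the results.

**Table 1.** Sample sizes at fixed confidence. Lower bounds refer to the worst space of capacity $D$.

| Setting | Source | Target |
|---|---|---|
| Bound of [1] | $O(K^4D/\varepsilon^2)$ | $O(K^2D/\varepsilon^2)$ |
| Any space, all classifiers | $\Theta(K^2D/\varepsilon^2)$ | $\widetilde\Theta(KD/\varepsilon^2)$ |
| Any space, source-trained classifier | $\Theta(K^2D/\varepsilon^2)$ | $\Theta(KD/\varepsilon^2)$ |
| Replicable space, source-trained classifier, fixed $\varepsilon$ | $O(K^2D)$ | $DK^{1-\Theta(1/D)}$ |

### 1.1 Relations with Existing Works

#### 1.1.1 Domain Adaptation Theories

The closest works are [1] and the margin disparity discrepancy (MDD) of [4], whose bound also has factors $K^2$ and $K$. We take from [4] the idea of evaluating one scoring function at the label predicted by another. Later theories localize the divergence [5], use $f$-divergences [6], or change the error benchmark [8]. Sicilia *et al.* [7] give multi-class PAC-Bayesian bounds. As they do, we avoid a source complexity term by comparing hypotheses directly on the samples.

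The bounds in [1]–[7] estimate a divergence by its value on the empirical distributions. Proposition 2 shows that this approach fails with $o(K)$ target samples for MCSD, MDD and the $\mathcal H\Delta\mathcal H$-divergence, whatever remainder is added.

#### 1.1.2 Multi-Class Generalization Bounds

Losses that are Lipschitz in the $\ell_\infty$ norm are known to give a mild dependence on $K$ [9], [10]. The $\ell_\infty$ Lipschitz constant of MCSD grows linearly in $K$, so these results do not improve it directly. We use the inequality of Foster and Rakhlin [10] for our uniform bound, after changing the disagreement measured on the target.

#### 1.1.3 Testing with Few Samples

The two requirements on a certificate parallel soundness and completeness in testable learning with distribution shift [11] and discrepancy testing [12]. Those works concern efficient algorithms for binary classes.

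Poisson sampling and collision statistics are standard in distribution testing. For example, they give the rate $K^{1-1/r}$ for estimating Rényi entropy of integer order $r\ge2$ [13]. Here every class also carries a supremum over a function space. We control it through a Shtarkov integral [14], using covering numbers in the spirit of [15]. Our lower bounds use Le Cam's method with mixtures, a soft-covering argument of the kind introduced by Wyner [20], and the limited independence of random polynomials.

### 1.2 Contributions

- We improve [1, Theorem 2] term by term, with no additional hypothesis (Theorem 1).
- We determine the optimal source and target sample sizes jointly in $K$, $D$ and $\varepsilon$ (Theorems 2 and 3).
- For replicable spaces, we construct a certificate whose target sample size is sublinear in $K$ (Theorem 4). The exponent $1-\Theta(1/D)$ is necessary, and sublinear size is impossible uniformly over all classifiers (Theorem 5).

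## 2 A Theory of Sample-Optimal Multi-Class Adaptation Bounds

This section treats arbitrary spaces of scoring functions. Proofs are deferred to the appendices. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

### 2.1 Learning Setup

Let $P$ and $Q$ be the source and target distributions on $\mathcal X\times[K]$, with $K\ge2$. We observe independent i.i.d. samples $\mathcal S$ from $P$ and $\mathcal T$ from the marginal $Q_x$. Their sizes are $n_s$ and $n_t$, and their empirical distributions are $\widehat P$ and $\widehat Q$. We write $Pg$ for the expectation of $g$ under $P$.

As in [1], $\mathcal F$ is a space of scoring functions $f:\mathcal X\to\mathbb R^K$ with $\sum_kf_k=0$. The induced classifier is $h_f=\arg\max_kf_k$, with a fixed rule for ties. Put
$$\mathcal G=\Pi_1(\mathcal F)=\{f_k:f\in\mathcal F,\ k\in[K]\}.$$
Fix a margin $\rho>0$, let $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$, and set
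$$u(t)=\Phi_\rho(-t),\qquad v(t)=\Phi_\rho(t),\qquad s(t)=\tfrac12\big(1+u(t)-v(t)\big).$$
Thus $s(t)$ is $(t+\rho)/(2\rho)$ clipped to $[0,1]$. We have $u=\min\{1,2s\}$ and $v=\min\{1,2-2s\}$.

For score vectors $a,b$, the margin loss and the scoring disagreement are
$$L(a,y)=v(a_y)+\sum_{k\ne y}u(a_k),$$
$$m(a,b)=\Big(1-\frac1K\Big)\sum_k|u(a_k)-u(b_k)|+\frac1K\sum_k|v(a_k)-v(b_k)|.$$
This is the form of MCSD given in [1, Proposition 3]. Write $\mathcal E_Q(h)=Q(h(x)\ne y)$ and $\mathcal E^{(\rho)}_P(f)=PL(f(x),y)$. Define
$$d_{\rm MCSD}(P,Q)=\sup_{f,f'\in\mathcal F}\big[Qm(f,f')-Pm(f,f')\big],\qquad \lambda=\min_{f\in\mathcal F}\big[\mathcal E_P^{(\rho)}(f)+\mathcal E_Q^{(\rho)}(f)\big].$$
Let $f^*$ attain $\lambda$. We make the usual assumption that all suprema are measurable.

The empirical Rademacher complexity of a class $\mathcal W$ on $Z=(x_1,\dots,x_l)$ is
$$\widehat{\mathfrak R}_Z(\mathcal W)=\frac1l\,\mathbb E_\sigma\sup_{w\in\mathcal W}\sum_i\sigma_iw(x_i),$$
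where the $\sigma_i$ are independent uniform signs.

**Definition 1 (Capacity).** A class $\mathcal W$ has capacity $D\ge1$ if $\widehat{\mathfrak R}_Z(\mathcal W)\le\sqrt{D/|Z|}$ for every finite sequence $Z$. A scoring space $\mathcal F$ has capacity $D$ if $s\circ\mathcal G$ does.

By contraction, $\mathcal F$ has capacity $D$ whenever
$$\widehat{\mathfrak R}_Z(\mathcal G)\le\rho\sqrt{D/|Z|}\quad\text{for all }Z. \tag{1}$$
It has capacity $CD$ whenever $\mathcal G$ has pseudo-dimension at most $D$, even if the scores are unbounded.

### 2.2 Existing Bounds and the Notion of a Certificate

Theorem 1 of [1] states that $\mathcal E_Q(h_f)\le\mathcal E_P^{(\rho)}(f)+d_{\rm MCSD}(P,Q)+\lambda$. Theorem 2 of [1] states that, with probability at least $1-3\delta$, all $f\in\mathcal F$ satisfy
$$\begin{aligned}\mathcal E_Q(h_f)\le{}&\mathcal E^{(\rho)}_{\widehat P}(f)+d_{\rm MCSD}(\widehat P,\widehat Q)+\lambda+\frac{2K^2+4K}{\rho}\widehat{\mathfrak R}_{\mathcal S}(\mathcal G)+\frac{4K}\rho\widehat{\mathfrak R}_{\mathcal T}(\mathcal G)\\&+6K\sqrt{\frac{\log(4/\delta)}{2n_s}}+3K\sqrt{\frac{\log(4/\delta)}{2n_t}}.\end{aligned}\tag{2}$$
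The next definition accounts for both the remainders and the bias of the empirical divergence.

**Definition 2 (Certificate).** Let $\widehat d(f)$ be a possibly randomized statistic computed from $f,\mathcal S,\mathcal T$. Consider the inequalities
$$\mathcal E_Q(h_f)\le\mathcal E^{(\rho)}_{\widehat P}(f)+\widehat d(f)+\lambda\qquad\text{(validity)},$$
$$\widehat d(f)\le d_{\rm MCSD}(P,Q)+\varepsilon\qquad\text{(tightness)}.$$
The statistic is an *$(\varepsilon,\delta)$-certificate* if, for all $P,Q$ and every rule selecting $f\in\mathcal F$ from $\mathcal S$, both hold with probability at least $1-\delta$. It is *uniform* if, with that probability, both hold for all $f\in\mathcal F$ at once.

The right side of (2) is minimized by a minimizer of $\mathcal E^{(\rho)}_{\widehat P}$, which depends only on $\mathcal S$. The non-uniform notion therefore already covers the classifier for which (2) is smallest.

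Under (1), the remainders in (2) are of order $K^2\sqrt{D/n_s}+K\sqrt{D/n_t}$. This gives the first row of Table 1.

### 2.3 A Data-Dependent Bound Based on Single-Class Disagreement

A target error can be detected from the score of the predicted class. We therefore replace the first sum in $m$ by a single term. With $j=\arg\max_ka_k$, put
$$w(a,b)=\Big(1-\frac1K\Big)\big(1-u(b_j)\big)+\frac1K\sum_k|v(a_k)-v(b_k)|,$$
$$\bar w(a,b)=\Big(1-\frac1K\Big)\max_k\big(u(a_k)-u(b_k)\big)+\frac1K\sum_k|v(a_k)-v(b_k)|.$$

**Proposition 1.** For sum-to-zero vectors $a,b$ and every label $y$, we have $0\le w\le\bar w\le2$ and
$$\mathbb I[j\ne y]-L(b,y)\le w(a,b)\le\bar w(a,b)\le m(a,b)\le L(a,y)+L(b,y).$$

We use $w$ or $\bar w$ on the target, and keep $m$ on the source.

**Theorem 1.** Consider either of the following choices:

1. $\mathcal F_0=\mathcal F$ and $\omega=\bar w$;
2. $\mathcal F_0$ consists of one function selected from $\mathcal S$, and $\omega=w$.

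Let $\mathcal W=\{\omega(f,f'):f\in\mathcal F_0,\ f'\in\mathcal F\}$, and define
$$\widehat d_\omega=\sup_{f\in\mathcal F_0,\,f'\in\mathcal F}\big[\widehat Q\omega(f,f')-\widehat Pm(f,f')\big],$$
$$r_t=2\widehat{\mathfrak R}_{\mathcal T}(\mathcal W)+6\sqrt{\frac{\log(4/\delta)}{2n_t}},\qquad r_s=2\sqrt{\frac{K\log(1/\delta)}{n_s}}.$$
With probability at least $1-2\delta$, every $f\in\mathcal F_0$ satisfies
$$\mathcal E_Q(h_f)\le\mathcal E^{(\rho)}_{\widehat P}(f)+\widehat d_\omega+\lambda+r_t+r_s.\tag{3}$$
Moreover $\widehat d_\omega\le d_{\rm MCSD}(\widehat P,\widehat Q)$, and in case 1 we have $2\widehat{\mathfrak R}_{\mathcal T}(\mathcal W)\le\frac{4K}{\rho}\widehat{\mathfrak R}_{\mathcal T}(\mathcal G)$. Hence case 1 implies (2).

**Theorem 2.** Let $\mathcal F$ have capacity $D$, let $\varepsilon,\delta\in(0,1)$, and suppose
$$n_s\ge CK^2\varepsilon^{-2}\big(D+\log(2/\delta)\big).\tag{4}$$
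Then an $(\varepsilon,\delta)$-certificate exists if
$$n_t\ge C\varepsilon^{-2}\big(KD+\log(2/\delta)\big).$$
A uniform one exists if this holds with $KD\log^4(2n_t)$ in place of $KD$. If $\mathcal G$ has pseudo-dimension at most $D$, then (4) may be replaced by
$$n_s\ge CK\varepsilon^{-2}\big(D\log(K/\varepsilon)+\log(2/\delta)\big).\tag{5}$$

### 2.4 Matching Lower Bounds

**Theorem 3.** Let $K\ge4$, $D\ge C$, $\varepsilon\le1/16$ and $\delta\le1/4$.

(a) For some space of capacity $D$, every $(\varepsilon,\delta)$-certificate needs $n_s\ge cK^2D/\varepsilon^2$, regardless of $n_t$.

(b) For some space of capacity $D$, every $(\varepsilon,\delta)$-certificate needs $n_t\ge cKD/\varepsilon^2$, regardless of $n_s$.

If $D\ge CK^2$, both spaces can be chosen to satisfy (1).

The last restriction is natural. If one score vector has zero loss, two of its entries differ by at least $K\rho$, so (1) forces $D\ge K^2/4$.

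Theorem 3 concerns bounds that match the population MCSD divergence. It makes no claim about other benchmarks.

## 3 Connecting Theory with a Sublinear-Sample Algorithm

The space in Theorem 3(b) imposes strong joint constraints on the scores of different classes. We now consider spaces in which a score available to one class is available to all.

### 3.1 Replicable Spaces and Empirical Divergences

**Definition 3 (Replicable space).** The *replica* of a scalar function $g$ is the $K$-vector $(g,-g,\dots,g,-g)$, with a final zero if $K$ is odd. The space $\mathcal F$ is *replicable* if $\mathcal G$ contains the constant $\rho$ and $\mathcal F$ contains the replica of every $g\in\mathcal G$.

For example, take a symmetric scalar family containing the constants $0$ and $\rho$. The sum-to-zero $K$-tuples from this family form a replicable space.

The *replicable hull* of a space is obtained by adding the replicas of $0$, $\pm\rho$ and $\pm g$ for $g\in\mathcal G$.

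**Proposition 2.** For every $K$ there is a replicable space of capacity $C$ with the following properties. In each case $P=Q$, and some $f\in\mathcal F$ has zero loss.

(a) For one distribution, $d_{\rm MCSD}(\widehat P,\widehat Q)\le\varepsilon$ has probability at most $1/2+4\varepsilon\sqrt{n_t}/K$.

(b) For another distribution and $n_t<K$,
$$\mathbb E\sup_{f'\in\mathcal F}\big[\widehat Q(h_{f'}\ne h_f)-\widehat P(h_{f'}\ne h_f)\big]\ge1-\frac{n_t+1}{K}.$$
The same lower bound holds for the empirical MDD at $f$.

Thus a certificate formed by adding nonnegative terms to the empirical MCSD divergence needs $n_t\ge cK^2/\varepsilon^2$. For MDD and $\mathcal H\Delta\mathcal H$ the corresponding requirement is $n_t\ge cK$.

### 3.2 A New Algorithm Based on Exponential Moments

If $n_t\ll K$, most classes receive no target point, and class-wise divergences cannot be estimated. Their exponentials are more accessible. For a Poisson process $N$ with intensity $nQ_x$ and a bounded function $w\ge0$,
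$$\mathbb E\prod_{x\in N}\Big(1+\frac tn w(x)\Big)=e^{tQw},$$
however small $n$ is. We maximize such products within each class, and then sum over the classes.

Set
$$\eta=\varepsilon/21,\qquad\beta=C_1D\eta^{-5},\qquad n=\beta\eta^{-1}K^{1-1/(4\beta)},$$
where $C_1$ is a large absolute constant. If $K<2^{4\beta}$, use the certificate of Theorem 2. If $\mathcal E^{(\rho)}_{\widehat P}(f)\ge1$, return $0$. Otherwise proceed as follows.

**Step 1: partition the instances.** For $j\in[K]$, let $A_j=\{x:h_f(x)=j,\ f_j(x)\ge\rho\}$. Let $A_0=\{x:\max_kf_k(x)<\rho\}$.

**Step 2: compute source costs.** For $j\in[K]$ and $g\in\mathcal G$, put
$$w_{j,g}=\mathbb I_{A_j}\,(1-s(g)),\qquad\kappa_j(g)=\widehat P|s(f_j)-s(g)|,$$
$$p_j=\widehat Ps(f_j),\qquad\pi_j=p_j+\frac1K,\qquad\mathcal G_j=\{g\in\mathcal G:\kappa_j(g)\le p_j\}.$$
The constant $-\rho$ belongs to $\mathcal G_j$, with $w_{j,-\rho}=\mathbb I_{A_j}$ and $\kappa_j(-\rho)=p_j$.

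**Step 3: aggregate the classes.** For a target batch $N$, define
$$V(\tau)=\sum_{j=1}^K\pi_j\sup_{g\in\mathcal G_j}\Bigg[\exp\Big(-\frac\beta{\pi_j}\Big(\kappa_j(g)+\frac\tau K\Big)\Big)\prod_{x\in N}\Big(1+\frac{\beta\,w_{j,g}(x)}{n\pi_j}\Big)\Bigg].$$
This function is continuous and decreases to zero. Let
$$\widehat\tau=\min\{\tau\ge0:V(\tau)\le e^{3\beta\eta}\}.$$

**Step 4: take a median.** Take an odd number $B\asymp\log(2/\delta)$ of disjoint blocks of $\mathcal T$, each of size $\lceil20n\rceil$. For each block, draw an independent Poisson variable of mean $n$ and compute $\widehat\tau$ from that many of its points. If the block is too short, put $\widehat\tau=0$. With $\bar\tau$ the median of these values, return
$$\widehat d(f)=\min\{1,\ \bar\tau+\widehat Q(A_0)+18\eta\}.$$

Each batch requires $K$ maximizations over scalar scores and a one-dimensional search. We do not claim that the maximizations are computationally easy.

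**Theorem 4.** Let $\mathcal F$ be replicable with capacity $D$, and let $\varepsilon,\delta\in(0,1)$. Suppose (4) holds, or that (5) holds and $\mathcal G$ has pseudo-dimension at most $D$. The algorithm above is an $(\varepsilon,\delta)$-certificate whenever
$$n_t\ge C\varepsilon^{-6}\,D\,K^{1-c\varepsilon^5/D}\log(2/\delta).$$

The source loss, the divergence and $\lambda$ all keep the coefficient one. Nothing is assumed about the distributions or the class proportions.

### 3.3 Limits of the Sublinear Regime

**Theorem 5.** Let $K\ge4$, $D\ge C$, $\varepsilon\le1/16$ and $\delta\le1/4$. The following hold regardless of $n_s$.

(a) For some replicable space of capacity $D$, every $(\varepsilon,\delta)$-certificate needs $n_t\ge cDK^{1-C/D}$.

(b) For some replicable space of capacity $C$, every uniform $(\varepsilon,\delta)$-certificate needs $n_t\ge cK$.

The proof uses tightness only at $P=Q$. Both parts therefore remain true if $d_{\rm MCSD}$ is replaced by any divergence that vanishes on identical domains.

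## 4 Conclusion

Matching the population MCSD bound for a source-trained classifier takes $\Theta(K^2D/\varepsilon^2)$ source samples and $\Theta(KD/\varepsilon^2)$ target samples in the worst case. For replicable spaces and fixed accuracy, the target size falls to $DK^{1-\Theta(1/D)}$.

This last saving appears when $\log K$ is large relative to $D/\varepsilon^5$, so it concerns many classes with simple individual scores. We leave open the best dependence on $\varepsilon$ in Theorem 4, the constant in its exponent, and the logarithmic factors for uniform certificates.

## References

[1] Y. Zhang, B. Deng, H. Tang, L. Zhang, and K. Jia, "Unsupervised multi-class domain adaptation: Theory, algorithms, and practice," arXiv:2002.08681, 2020.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan, "A theory of learning from different domains," *Machine Learning*, 2010.

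[3] Y. Mansour, M. Mohri, and A. Rostamizadeh, "Domain adaptation: Learning bounds and algorithms," *COLT*, 2009.

[4] Y. Zhang, T. Liu, M. Long, and M. I. Jordan, "Bridging theory and algorithm for domain adaptation," *ICML*, 2019.

[5] Y. Zhang, M. Long, J. Wang, and M. I. Jordan, "On localized discrepancy for domain adaptation," arXiv:2008.06242, 2020.

[6] Z. Wang and Y. Mao, "On $f$-divergence principled domain adaptation: An improved framework," *NeurIPS*, 2024.

[7] A. Sicilia, K. Atwell, M. Alikhani, and S. J. Hwang, "PAC-Bayesian domain adaptation bounds for multiclass learners," *UAI*, 2022.

[8] K. Stavropoulos, "Multiaccuracy as an error benchmark for learning with distribution shift," arXiv:2611.19701, 2026.

[9] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft, "Data-dependent generalization bounds for multi-class classification," *IEEE Trans. Information Theory*, 2019.

[10] D. J. Foster and A. Rakhlin, "$\ell_\infty$ vector contraction for Rademacher complexity," arXiv:1911.06468, 2019.

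[11] A. Klivans, K. Stavropoulos, and A. Vasilyan, "Testable learning with distribution shift," *COLT*, 2024.

[12] G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, and A. Vasilyan, "Efficient discrepancy testing for learning with distribution shift," *NeurIPS*, 2024.

[13] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi, "Estimating Rényi entropy of discrete distributions," *IEEE Trans. Information Theory*, 2017.

[14] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, 1987.

[15] N. Cesa-Bianchi and G. Lugosi, "Worst-case bounds for the logarithmic loss of predictors," *Machine Learning*, 2001.

[16] M. Mohri, A. Rostamizadeh, and A. Talwalkar, *Foundations of Machine Learning*. MIT Press, 2012.

[17] D. Haussler, "Decision theoretic generalizations of the PAC model for neural net and other learning applications," *Information and Computation*, 1992.

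[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[20] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Information Theory*, 1975.

## Appendix A: Standard Results

**(R1) Rademacher complexity** [16]. It is unchanged by negating a class or adding a fixed function. It is subadditive under sums and pointwise maxima. Composition with an $a$-Lipschitz map multiplies it by at most $a$.

For an i.i.d. sample $Z$ of size $l$, we have $\mathbb E\sup_w(\widehat Pw-Pw)\le2\mathbb E\widehat{\mathfrak R}_Z(\mathcal W)$. If the class has range $[0,b]$, then with probability at least $1-\delta$,
$$\sup_w|\widehat Pw-Pw|\le2\widehat{\mathfrak R}_Z(\mathcal W)+3b\sqrt{\log(4/\delta)/(2l)}.$$

**(R2) Vector contraction** [10, Theorem 1]. Let $\mathcal U$ be a $[0,1]^k$-valued class whose coordinate classes have capacity $D$. Let $\phi:[0,1]^k\to[-2,2]$ be $8$-Lipschitz in $\ell_\infty$. Then
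$$\widehat{\mathfrak R}_Z(\phi\circ\mathcal U)\le C\sqrt{kD/l}\,\log^2(2l),\qquad l=|Z|.$$

**(R3) Pseudo-dimension** [17]. A $[0,1]$-valued class of pseudo-dimension at most $D$ has $L_1$ covering numbers at most $(C/t)^{CD}$ at every scale $t\le1$, under every probability measure. By Dudley's entropy integral it has capacity $CD$.

For any $[0,1]$-valued class with this covering bound, and $\alpha,\nu\in(0,1)$, all its members satisfy
$$|Ph-\widehat Ph|\le\alpha(\nu+Ph+\widehat Ph),$$
except with probability at most $(C/(\alpha\nu))^{CD}e^{-c\alpha^2\nu l}$.

**(R4) Self-bounding suprema** [18, Theorem 6.12]. Let $Y=\sup_h\sum_ih(x_i)$, with independent $x_i$ and $[0,1]$-valued functions $h$. Then $\mathbb Ee^{tY}\le\exp((e^t-1)\mathbb EY)$ for $t\ge0$.

**(R5) Sudakov's inequality** [18, Chapter 13]. If $M$ centered jointly Gaussian variables have pairwise $L_2$ distances at least $t$, their expected maximum is at least $ct\sqrt{\log M}$.

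**(R6) Poisson processes** [19, Chapters 4 and 5]. Let $N$ have finite intensity $\mu$. For $\Psi\ge0$, the expected sum of $\Psi$ over ordered $l$-tuples of points with distinct indices is $\int\Psi\,d\mu^l$. Restrictions of $N$ to disjoint sets are independent.

## Appendix B: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The sum-to-zero constraint gives $a_j\ge0$, so $u(a_j)=1$. Hence $0\le w\le\bar w\le\min\{m,2\}$.

The first inequality is immediate if $j=y$. Suppose $j\ne y$. Since $v(a_y)\ge v(a_j)$ and $v\ge1-u$,
$$\sum_k|v(a_k)-v(b_k)|\ge v(b_j)-v(a_j)+v(a_y)-v(b_y)\ge1-u(b_j)-v(b_y).$$
Thus $w\ge1-u(b_j)-v(b_y)/K\ge1-L(b,y)$.

For the last inequality, use $0\le1-v\le u$ and $0\le1-u\le v$. These show that $|u(a_k)-u(b_k)|$ and $|v(a_k)-v(b_k)|$ are both at most
$$\min\{u(a_k)+u(b_k),\ v(a_k)+v(b_k)\}.$$
Take the second term for $k=y$ and the first otherwise, and sum over $k$. $\square$

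**Lemma B.1.** If $\lambda\le1$ and $r_s\le1$, then $\mathcal E^{(\rho)}_{\widehat P}(f^*)\le\mathcal E^{(\rho)}_P(f^*)+r_s$ with probability at least $1-\delta$.

*Proof.* The loss of $f^*$ lies in $[0,K]$ and has mean at most $1$, so its variance is at most $K$. Put $t=K\log(1/\delta)/n_s\le1/4$. Bernstein's inequality bounds the deviation by $\sqrt{2t}+2t/3\le2\sqrt t$. $\square$

*Proof of Theorem 1.* Taking $f'=f$ shows that $\widehat d_\omega\ge0$. We may therefore assume $\lambda,r_s\le1$, since otherwise (3) is trivial.

Conditionally on $\mathcal S$, (R1) gives $|Q\omega-\widehat Q\omega|\le r_t$ throughout $\mathcal W$ with probability at least $1-\delta$. On this event, Proposition 1 gives
$$\begin{aligned}\mathcal E_Q(h_f)&\le\mathcal E_Q^{(\rho)}(f^*)+Q\omega(f,f^*)\\&\le\mathcal E_Q^{(\rho)}(f^*)+r_t+\widehat d_\omega+\widehat Pm(f,f^*)\\&\le\mathcal E_Q^{(\rho)}(f^*)+r_t+\widehat d_\omega+\mathcal E^{(\rho)}_{\widehat P}(f)+\mathcal E^{(\rho)}_{\widehat P}(f^*).\end{aligned}$$
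Lemma B.1 now proves (3). The comparison of the divergences follows from $\omega\le m$.

Finally, put $R=\widehat{\mathfrak R}_{\mathcal T}(\mathcal G)/\rho$. By (R1), the maximum in $\bar w$ contributes at most $(1-1/K)\,2KR$ to the complexity, and the average contributes at most $2R$. The total is $2KR$. $\square$

## Appendix C: Proof of Theorem 2

**Lemma C.1.** Suppose (4) holds with $\eta\in(0,1)$ in place of $\varepsilon$, or that (5) does and $\mathcal G$ has pseudo-dimension at most $D$. With probability at least $1-\delta$,
$$P|\phi(g)-\phi(g')|\le(1+\eta)\widehat P|\phi(g)-\phi(g')|+\eta/K\tag{6}$$
for all $g,g'\in\mathcal G$ and $\phi\in\{u,v,s\}$.

*Proof.* Each of the three classes $\{|\phi(g)-\phi(g')|\}$ has Rademacher complexity at most $4\sqrt{D/n_s}$. Under (4), (R1) bounds all deviations by $\eta/K$.

In the second case, each $\phi$ is monotone and so does not increase the pseudo-dimension. Taking products of covers shows that the three classes satisfy the covering bound in (R3). Apply (R3) with $\alpha=\eta/3$ and $\nu=1/K$. $\square$

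**Lemma C.2.** In case 1 of Theorem 1, $\widehat{\mathfrak R}_{\mathcal T}(\mathcal W)\le C\sqrt{KD/n_t}\log^2(2n_t)$. In case 2, $\widehat{\mathfrak R}_{\mathcal T}(\mathcal W)\le4\sqrt{KD/n_t}$.

*Proof.* As a function of the $2K$ numbers $s(a_k),s(b_k)$, the quantity $\bar w$ is $8$-Lipschitz in $\ell_\infty$. Case 1 follows from (R2).

In case 2, split $\mathcal T$ according to $h_f$ into parts of sizes $n_1,\dots,n_K$. On part $j$, the first term of $w$ depends only on $f'_j$. Taking a separate supremum on each part bounds its complexity by
$$\frac1{n_t}\sum_j2\sqrt{Dn_j}\le2\sqrt{KD/n_t}.$$
The second term of $w$ contributes at most $2\sqrt{D/n_t}$. $\square$

*Proof of Theorem 2.* Take $\widehat d=\widehat d_\omega+r_t+r_s$, with $\delta/3$ in place of $\delta$. Validity is Theorem 1.

For tightness, work on the target event from its proof and on the event (6). Summing (6) gives $Pm\le(1+\eta)\widehat Pm+\eta$ for every pair of scoring functions. If $\widehat Pm>2$, then $\widehat Q\omega-\widehat Pm<0$. Otherwise,
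$$\widehat Q\omega-\widehat Pm\le Qm+r_t-Pm+3\eta.$$
Since $d_{\rm MCSD}\ge0$, we obtain
$$\widehat d\le d_{\rm MCSD}(P,Q)+2r_t+r_s+3\eta.$$
Choose $\eta=\varepsilon/6$. By Lemma C.2, the stated sample sizes give $r_t,r_s\le\eta$. $\square$

## Appendix D: Proof of Theorem 3

All lower-bound constructions take $\rho=1$, and the general case follows by rescaling. Let $\mathbf e_y$ be the $y$th basis vector and put $o_y=K\mathbf e_y-\mathbf 1$. Then $L(o_y,y)=0$, and $L(o_y,y')=m(o_y,o_{y'})=2$ for $y'\ne y$.

We repeatedly use the following argument. Take two priors on $(P,Q)$. Suppose tightness forces $\widehat d\le t$ under the first, and validity forces $\widehat d>t$ under the second. Then the two resulting laws of the data are at total variation distance at least $1-2\delta\ge1/2$. Hence no certificate exists if that distance is at most $1/4$, and none exists for smaller samples either.

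Let $\Omega=[M]\times\{0,1\}$. For $z\in\{0,1\}^M$, let $U_z$ be uniform on $\{(i,z_i):i\in[M]\}$, and put $I_z(i,t)=\mathbb I[t\ne z_i]$. Thus $U_zI_{z'}$ is the normalized Hamming distance between $z$ and $z'$.

**Lemma D.1.** Let $n\ge1$ be an integer and $M\ge48n$. There are a set $\Sigma\subseteq\{0,1\}^M$ and priors $\nu_0,\nu_1$ on $\{0,1\}^M$ such that:

- $\nu_1$ is supported on $\Sigma$;
- $U_zI_{z'}\ge1/4$ for all $z\in\operatorname{supp}\nu_0$ and $z'\in\Sigma$;
- $\mathbb E_{\nu_0}U_z^n$ and $\mathbb E_{\nu_1}U_z^n$ are within $1/4$ in total variation.

*Proof.* Let $\bar U$ be the average of $U_z^n$ over all $z$. Pointwise, $U_z^n\le2^n\bar U$. Draw $2^{n+4}$ independent uniform strings and average their product measures. The expected $\chi^2$-divergence of this average from $\bar U$ is at most
$$2^{-n-4}\sum_x\frac{\mathbb E_z\,U_z^n(x)^2}{\bar U(x)}\le\frac1{16}.$$
Fix a draw with divergence at most $1/16$. Let $\nu_1$ be its empirical law and $\Sigma$ its support. The resulting mixture is within $1/8$ of $\bar U$.

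By Hoeffding's inequality, a uniform string is at distance less than $1/4$ from $\Sigma$ with probability at most $2^{n+4}e^{-M/8}\le1/8$. Let $\nu_0$ be uniform on the remaining strings. Its mixture is also within $1/8$ of $\bar U$. $\square$

In both parts below, $k=\lfloor K/2\rfloor$ and the lemma is applied with $n=\lfloor M/48\rfloor$.

*Proof of Theorem 3(a).* Set
$$\gamma=64\varepsilon/K\le1,\qquad M=\lfloor cD/\gamma^2\rfloor,\qquad\xi=\sum_{j\le k}(\mathbf e_{2j}-\mathbf e_{2j-1}).$$
Let $\mathcal X=\Omega\cup\{x_0,x_1\}$. The space consists of $f\equiv o_1$ and, for $z\in\Sigma$, the functions
$$f^z=o_1+\gamma I_z\xi\ \text{ on }\Omega,\qquad f^z(x_0)=o_1,\qquad f^z(x_1)=o_2.$$
Every member of $s\circ\mathcal G$ is one of four fixed indicators plus $\gamma/2$ times the indicator of a subset of $\Omega$. By (R1) and (R3), its Rademacher complexity on $l$ points is at most $C(1+\gamma\sqrt M)/\sqrt l\le\sqrt{D/l}$. For $\mathcal G$ itself the same argument gives $C(K+\gamma\sqrt M)/\sqrt l$, which proves (1) if $D\ge CK^2$.

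Let $Q$ put mass $1-2\varepsilon$ on $(x_0,1)$ and mass $2\varepsilon$ on $(x_1,2)$. Let $P$ have marginal $U_z$ and label $1$. For $z'\in\Sigma$,
$$Qm(f,f^{z'})=4\varepsilon,\qquad m(f,f^{z'})=(1-1/K)k\gamma I_{z'}\ge16\varepsilon I_{z'}\ \text{ on }\Omega.$$
Any two functions indexed by $\Sigma$ agree on the target support.

If $z\sim\nu_0$, it follows that $d_{\rm MCSD}=0$, so tightness forces $\widehat d(f)\le\varepsilon$. If $z\sim\nu_1$, then $f^z$ shows that $\lambda=0$. Since $f$ has zero source loss and target error $2\varepsilon$, validity forces $\widehat d(f)\ge2\varepsilon$. Therefore $n_s>M/48$. $\square$

*Proof of Theorem 3(b).* Set $\gamma=8\varepsilon\le1/2$, $b=\lfloor cD/\gamma^2\rfloor$ and $M=kb$. Split $\Omega$ into cells $\Omega_1,\dots,\Omega_k$ of size $2b$, and let $\mathcal X=\Omega\cup\{x_0\}$. All scoring functions equal $o_1$ at $x_0$. On $\Omega_j$, put
$$f=2o_{2j-1}+o_{2j},\qquad f^z=o_{2j}+\gamma I_z(\mathbf e_{2j-1}-\mathbf e_{2j})\quad(z\in\Sigma).$$
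Every member of $s\circ\mathcal G$ has the form $\mathbb I_A+\frac\gamma2\mathbb I_{A'}$. Here $A$ is empty or a cell, possibly with $x_0$ added, and $A'$ is a subset of one cell. These two families have VC dimensions at most $2$ and $2b$. The complexity is therefore at most $C(1+\gamma\sqrt b)/\sqrt l\le\sqrt{D/l}$. For $\mathcal G$ itself, the term $1$ is again replaced by $K$.

Let $P$ be the point mass at $(x_0,1)$. Let $Q$ have marginal $U_z$ and label $2j$ on $\Omega_j$. On $\Omega$,
$$m(f,f^{z'})=1-(1-1/K)\gamma I_{z'},\qquad m(f^{z'},f^{z''})\le\gamma.$$
If $z\sim\nu_0$, then $d_{\rm MCSD}\le1-3\gamma/16=1-3\varepsilon/2$, so tightness forces $\widehat d(f)\le1-\varepsilon/2$. If $z\sim\nu_1$, then $\lambda=0$, while $f$ has zero source loss and target error $1$. Validity then forces $\widehat d(f)\ge1$. Therefore $n_t>M/48$. $\square$

## Appendix E: Proof of Theorem 4

We use four lemmas. The first turns the MCSD divergence into a constraint on each class. Put
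$$\Delta=\sup_{g,g'\in\mathcal G}(Q-P)|s(g)-s(g')|\ge0.$$

**Lemma E.1.** If $\mathcal F$ is replicable, then $d_{\rm MCSD}(P,Q)\ge(K-1)\Delta$.

*Proof.* Compare the replicas of $g$ and $g'$. Since $u(-t)=v(t)$, each pair of coordinates contributes
$$|u(g)-u(g')|+|v(g)-v(g')|=2|s(g)-s(g')|$$
to $m$. There are $\lfloor K/2\rfloor$ pairs. $\square$

The second lemma bounds the cost of maximizing a Poisson product.

**Lemma E.2.** Let $\mathcal W$ be a $[0,1]$-valued class of capacity $D$, and let $\mu$ be a measure of finite mass $\Lambda$. For $\theta\in(0,1)$,
$$\sum_{l\ge0}\frac1{l!}\int\sup_{w\in\mathcal W}\Big[e^{-\mu w}\prod_{i=1}^lw(x_i)\Big]d\mu^l\le\exp\big(9\theta\Lambda+CD\theta^{-4}\big).\tag{7}$$

*Proof.* Assume $\Lambda>0$, and let $x_1,x_2,\dots$ be i.i.d. from $\bar\mu=\mu/\Lambda$.

*Covering.* For any finite subset of $\mathcal W$, the expected maximum of $l^{-1/2}\sum_{i\le l}\sigma_iw(x_i)$ is at most $\sqrt D$. By the central limit theorem and uniform integrability, the same holds for the Gaussian limit, whose metric is that of $L_2(\bar\mu)$. By (R5), $\mathcal W$ is covered by at most $\exp(CD\theta^{-4})$ balls of radius $\theta^2$ in $L_2(\bar\mu)$, centered in $\mathcal W$.

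*Reduction to residuals.* Fix one ball, with center $w_0$. Let $\mathcal H$ consist of the functions $h=|w-w_0|$ for $w\in\mathcal W$ in that ball. This class has capacity $D$, and $\bar\mu h\le\theta^2$. Put
$$t_l=\mathbb E\sup_{h\in\mathcal H}\prod_{i=1}^lh(x_i).$$
We have $w\le w_0+h$ and $\mu w\ge\mu w_0-\theta^2\Lambda$. Expand $\prod_i(w_0+h)(x_i)$ and take a separate supremum in each term. The ball then contributes to (7) at most
$$e^{\theta^2\Lambda-\mu w_0}\sum_{l\ge0}\frac1{l!}\sum_{i=0}^l\binom li(\mu w_0)^{l-i}\Lambda^it_i=e^{\theta^2\Lambda}\sum_{i\ge0}\frac{\Lambda^it_i}{i!}.\tag{8}$$

*Residual products.* Let $Y=\sup_h\sum_{i\le l}\min\{1,h(x_i)/\theta\}$. By (R1),
$$\mathbb EY\le\frac1\theta\,\mathbb E\sup_h\sum_{i\le l}h(x_i)\le\frac{\theta^2l+2\sqrt{Dl}}\theta.$$
Every number $h\in[0,1]$ satisfies $h\le\theta^{\,1-\min\{1,h/\theta\}}$. Applying (R4) with $t=\log(1/\theta)$ gives
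$$t_l\le\theta^l\,\mathbb E\theta^{-Y}\le\theta^l\exp\big(l+2\theta^{-2}\sqrt{Dl}\big)\le(e^2\theta)^le^{D\theta^{-4}}.$$
So (8) is at most $\exp((\theta^2+e^2\theta)\Lambda+D\theta^{-4})$. Summing over the balls proves (7). $\square$

From now on, condition on $\mathcal S$, and assume $K\ge2^{4\beta}$ and $\mathcal E^{(\rho)}_{\widehat P}(f)<1$. For large $C_1$, this implies $K\ge\max\{400^2,\,1+10/\eta\}$.

Since $s\le u$ and $1-s\le v$,
$$\sum_k\big|s(a_k)-\mathbb I[k=y]\big|\le L(a,y).\tag{9}$$
In particular, $\sum_jp_j\le2$ and $\sum_j\pi_j\le3$. In the next two lemmas, $\widehat\tau$ is computed from a Poisson process $N$ with intensity $nQ_x$.

**Lemma E.3.** Let $\tau\in[0,2]$. Suppose that
$$Qw_{j,g}\le\kappa_j(g)+\tau/K+\eta\pi_j\quad\text{for all }j\in[K],\ g\in\mathcal G_j.\tag{10}$$
Then $\Pr(\widehat\tau>\tau)\le1/20$.

*Proof.* Let $\mu_j$ be $\beta/\pi_j$ times the restriction of $Q_x$ to $A_j$. Taking $g=-\rho$ in (10) shows that $\mu_j$ has mass at most $3\beta$. By (10), the exponential factor in $V(\tau)$ is at most $e^{\beta\eta-\mu_jw_{j,g}}$.

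Expand the product in $V(\tau)$ over subsets of $N$, take a separate supremum for each subset, and apply (R6). The factors of $n$ cancel. The expectation of the $j$th summand is thus at most $\pi_je^{\beta\eta}$ times the left side of (7), for the measure $\mu_j$ and the class $\{1-s(g):g\in\mathcal G_j\}$.

With $\theta=\eta/27$, we obtain
$$\mathbb EV(\tau)\le3\exp\big(2\beta\eta+CD\eta^{-4}\big)\le e^{3\beta\eta}/20,$$
because $\beta\eta=C_1D\eta^{-4}$ and $C_1$ is large. Markov's inequality finishes the proof. $\square$

**Lemma E.4.** Fix $g_j\in\mathcal G_j$ for each $j$, and let $\Gamma=\sum_j\big(Qw_{j,g_j}-\kappa_j(g_j)\big)$. Then $\Pr(\widehat\tau<\Gamma-16\eta)\le1/20$.

*Proof.* Put $\tau=\Gamma-16\eta$. We may assume $\tau>0$, and $\tau\le1$ because the sets $A_j$ are disjoint. It suffices to show that $V(\tau)>e^{3\beta\eta}$ with probability at least $19/20$.

*Classes with an excess.* Define
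$$q_j=Qw_{j,g_j},\qquad a_j=\frac{q_j}{\pi_j},\qquad b_j=\frac{\kappa_j(g_j)+\tau/K}{\pi_j}\in[0,1].$$
Then $\sum_j\pi_j(a_j-b_j)=16\eta$. Let $J=\{j:a_j\ge b_j+5\eta\}$. The indices outside $J$ contribute at most $15\eta$ to this sum. Hence
$$q_J:=\sum_{j\in J}q_j\ge\eta,\qquad q_j\ge5\eta/K\quad(j\in J).\tag{11}$$

*One term of each product.* For $j\in J$, let $r_j=\lfloor\beta(b_j+5\eta)\rfloor$. Then $1\le r_j\le2\beta$ and $r_j\le\beta a_j$. Put
$$X_j=\frac{r_j!}{(nq_j)^{r_j}}\sum_{I\subseteq N,\ |I|=r_j}\ \prod_{x\in I}w_{j,g_j}(x).$$
By (R6), the $X_j$ are independent and have mean one. The terms of degree $r_j$ in the $j$th product of $V$, evaluated at $g_j$, sum to $X_j(\beta a_j)^{r_j}/r_j!$.

Stirling's bound $r!\le e\sqrt r\,(r/e)^r$ gives
$$\frac{(\beta a_j)^{r_j}}{r_j!}\ge\frac{\beta a_j}{r_j}\cdot\frac{e^{r_j-1}}{\sqrt{r_j}}\ge\frac{a_je^{\beta(b_j+5\eta)}}{21\sqrt\beta}.$$
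All other terms are nonnegative, so
$$V(\tau)\ge\frac{e^{5\beta\eta}}{21\sqrt\beta}\sum_{j\in J}q_jX_j.\tag{12}$$

*Variance.* Group pairs of subsets by the size $i$ of their intersection. Using (R6) and $Qw_{j,g_j}^2\le q_j$,
$$\mathbb EX_j^2\le\sum_{i=0}^{r_j}\binom{r_j}i^2\frac{i!}{(nq_j)^i}\le\Big(1+\frac{r_j}{nq_j}\Big)^{r_j}\le\Big(1+\frac{2\beta}{nq_j}\Big)^{2\beta}.$$
By convexity of $t\mapsto(1+t)^{2\beta}$, the function $q\mapsto q\big[(1+2\beta/(nq))^{2\beta}-1\big]$ is nonincreasing. With (11) and the definition of $n$, this yields
$$\operatorname{Var}\Big(\sum_{j\in J}q_jX_j\Big)\le q_J\,\frac{5\eta}K\Big(1+\frac25K^{1/(4\beta)}\Big)^{2\beta}\le\frac{5\eta q_J}{\sqrt K}.$$
The last step uses $K^{1/(4\beta)}\ge2$.

By Chebyshev's inequality, $\sum_{j\in J}q_jX_j\ge q_J/2\ge\eta/2$, except with probability at most $20/\sqrt K\le1/20$. On this event, (12) exceeds $e^{3\beta\eta}$. Indeed, $\sqrt\beta/\eta\le\beta\eta$, and $e^{2\beta\eta}>42\beta\eta$ for large $C_1$. $\square$

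*Proof of Theorem 4.* If $K<2^{4\beta}$, then $K\le2K^{1-1/(4\beta)}$, and Theorem 2 applies. If $\mathcal E^{(\rho)}_{\widehat P}(f)\ge1$, the output $0$ is valid and tight. Consider the remaining case.

By Markov's inequality, a block is too short with probability at most $1/20$. Each conclusion of Lemmas E.3 and E.4 therefore fails in a given block with probability at most $1/10$. By Hoeffding's inequality it fails for the median with probability at most $e^{-0.32B}\le\delta/5$.

The sample sizes also ensure that each of the following fails with probability at most $\delta/5$:

- the event (6);
- the bound $|\widehat Q(A_0)-Q(A_0)|\le\eta$;
- if $\lambda\le1$, the bound $\mathcal E^{(\rho)}_{\widehat P}(f^*)\le\mathcal E^{(\rho)}_P(f^*)+\eta$.

We work outside these five failure events.

*Validity.* We may assume $\lambda\le1$ and $\widehat d(f)<1$. If $x\in A_j$ and $y\ne j$, then $L(f^*(x),y)\ge s(f_j^*(x))=1-w_{j,f_j^*}(x)$. Consequently,
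$$\mathcal E_Q(h_f)\le Q(A_0)+\sum_jQw_{j,f_j^*}+\mathcal E_Q^{(\rho)}(f^*).$$
Choose $g_j=f_j^*$ if $f_j^*\in\mathcal G_j$, and $g_j=-\rho$ otherwise. This choice depends only on $\mathcal S$, and the replacement does not decrease $Qw_{j,g}-\kappa_j(g)$. With $\Gamma$ as in Lemma E.4, inequality (9) gives
$$\sum_jQw_{j,f_j^*}\le\Gamma+\sum_j\kappa_j(f_j^*)\le\bar\tau+16\eta+\mathcal E^{(\rho)}_{\widehat P}(f)+\mathcal E^{(\rho)}_{\widehat P}(f^*).$$
Combining these bounds,
$$\mathcal E_Q(h_f)\le\mathcal E^{(\rho)}_{\widehat P}(f)+\bar\tau+\widehat Q(A_0)+18\eta+\lambda.$$

*Tightness.* Write $d=d_{\rm MCSD}(P,Q)$. We may assume $d\le1$. Put $\tau=K\Delta$. Lemma E.1 gives
$$\tau\le\frac{K}{K-1}\,d\le d+\eta\le2.$$
Since $s(f_j)=1$ on $A_j$, we have $w_{j,g}\le|s(f_j)-s(g)|$. For $g\in\mathcal G_j$, the event (6) gives
$$Q|s(f_j)-s(g)|\le(1+\eta)\kappa_j(g)+\frac\eta K+\Delta\le\kappa_j(g)+\frac\tau K+\eta\pi_j.\tag{13}$$
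Thus (10) holds, and $\bar\tau\le d+\eta$.

It remains to bound $Q(A_0)$. On $A_0$ we have $s(f_j)\ge(f_j+\rho)/(2\rho)$ for all $j$. The sum-to-zero constraint then gives $\sum_js(f_j)\ge K/2$ on $A_0$. Summing (13) with $g=-\rho$ gives
$$\sum_jQs(f_j)\le2+\tau+3\eta\le5.$$
Hence $Q(A_0)\le10/K\le\eta$, and $\widehat Q(A_0)\le2\eta$. We conclude that $\widehat d(f)\le d+21\eta=d+\varepsilon$. $\square$

## Appendix F: Proofs of Proposition 2 and Theorem 5

We keep the conventions of Appendix D. In each construction below, the clipped scores are indicators of a family of sets of VC dimension $O(r)$, where $r=1$ except in Theorem 5(a).

Passing to the replicable hull adds complements and the constants $0$, $1$ and $1/2$. By Sauer's lemma the sets still have VC dimension $O(r)$. The constant $1/2$ lies in their convex hull and does not affect the Rademacher complexity. By (R3), the hull has capacity $O(r)$.

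*Proof of Proposition 2.* Let $\mathcal X=[K]$, with label $y=x$. Take the replicable hull of the functions $x\mapsto o_{\psi(x)}$, where $\psi$ ranges over the permutations of $[K]$. Let $f(x)=o_x$.

(a) Let $P=Q$ be uniform on $\{1,2\}$. Lemma E.1, applied to the empirical distributions, gives
$$d_{\rm MCSD}(\widehat P,\widehat Q)\ge(K-1)\,|\widehat Q(\{1\})-\widehat P(\{1\})|.$$
Given $\mathcal S$, at most $1+4\varepsilon n_t/K$ values of $n_t\widehat Q(\{1\})$ make the right side at most $\varepsilon$. Each has probability at most $\min\{1/2,n_t^{-1/2}\}$.

(b) Let $P=Q$ be uniform on $[K]$. Using only $\mathcal T$, choose a permutation that moves exactly the observed target points and one further point. The corresponding classifier disagrees with $h_f$ on all of $\mathcal T$. Its expected empirical source disagreement is at most $(n_t+1)/K$.

The relative margins of these scores are $\pm K/2$. Their margin disparity in the sense of [4] therefore equals their zero-one disagreement, which proves the claim for MDD. $\square$

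*Proof of Theorem 5(a).* Put
$$k=\lfloor K/2\rfloor,\qquad r=\lfloor cD\rfloor\ge2,\qquad n=\Big\lfloor\frac{r+1}{2e}k^{r/(r+1)}\Big\rfloor.$$
Choose a prime $q>\max\{8n^2,r,8\}$. Let $\mathcal X=[k]\times\mathbb F_q^2$, viewed as $k$ planes.

Let $f=o_{2j-1}$ on plane $j$. For a tuple $z=(z_1,\dots,z_k)$ of polynomials of degree less than $r$, let $f^z=o_{2j}$ on the graph of $z_j$ in plane $j$, and let $f^z=f$ elsewhere. Take the replicable hull of these functions.

The clipped scores of $f$ and $f^z$ indicate the empty set, a plane, a graph, or the complement of a graph within its plane. Distinct graphs share fewer than $r$ points, so these sets have VC dimension $O(r)$. The space thus has capacity $D$.

Let $P$ be uniform, with label $2j-1$ on plane $j$. Under the first prior, $Q=P$, and tightness forces $\widehat d(f)\le\varepsilon$. Under the second, $z$ is uniform, and $Q$ is uniform on the $k$ graphs with label $2j$ in plane $j$. Then $f^z$ shows that $\lambda\le2/q$. Since $f$ has zero source loss and target error $1$, validity forces $\widehat d(f)\ge3/4$.

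The plane indices and abscissas of $n$ target points have the same law under both priors. Suppose the abscissas are distinct and no plane receives more than $r$ points. By polynomial interpolation, the ordinates are then independent and uniform under both priors. The total variation distance is therefore at most
$$\frac{n^2}q+k\binom n{r+1}k^{-(r+1)}\le\frac18+2^{-(r+1)}\le\frac14.$$
Hence $n_t>n$, which gives $n_t\ge cDK^{1-C/D}$. $\square$

*Proof of Theorem 5(b).* Put $k=K-2$, choose a prime $q\in[16k,32k]$, and let $\mathcal X=\mathbb F_q^2$. For $z\in\mathbb F_q^k$ and $i\le k$, let $\ell_i^z$ be the line of slope $i$ and intercept $z_i$.

For $i\le k$, set $f^z_i=K+1$ on $\ell^z_i$ and $f_i^z=-1$ elsewhere. Set $f^z_{K-1}=K$ and $f^z_K=-\sum_{i<K}f^z_i\le-2$. Take the replicable hull of these functions and the constant function $o_{K-1}$. Lines have VC dimension at most $2$, so the capacity is bounded by an absolute constant.

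All labels are $K-1$, so $\lambda=0$. Let $P_x$ be uniform. Then $\mathcal E_P^{(\rho)}(f^z)=k/q\le1/16$. Consider the event $E$ that $\widehat d(f)\le\varepsilon$ for all $f\in\mathcal F$. If $Q=P$, tightness gives $\Pr(E)\ge3/4$.

Alternatively, draw $z$ uniformly, and let $Q_x=Q_z$ be the average of the uniform distributions on its $k$ lines. Now $f^z$ has target error $1$. On $E$, validity implies $\mathcal E^{(\rho)}_{\widehat P}(f^z)\ge15/16$. By Markov's inequality, $\Pr(E)\le1/4+1/15$. The two laws of the data are therefore more than $1/4$ apart in total variation.

Lines of different slopes meet in exactly one point. For independent uniform $z,z'$, it follows that
$$P\Big[\frac{dQ_z}{dP_x}\frac{dQ_{z'}}{dP_x}\Big]=\frac{k(k-1)+qH}{k^2}\le1+\frac{qH}{k^2},$$
where $H=\#\{i:z_i=z_i'\}$ is binomial with parameters $k$ and $1/q$. If $n_t\le k/32$, then $n_tq/k^2\le1$, and
$$1+\chi^2\big(\mathbb E_zQ_z^{n_t}\,\big\|\,P_x^{n_t}\big)\le\mathbb Ee^H\le e^{(e-1)/16}<\frac54.$$
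This makes the total variation distance less than $1/4$, a contradiction. Hence $n_t>(K-2)/32$. $\square$
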